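\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdr}{\textsc{fdr}}
\newcommand{\fdp}{\textsc{fdp}}
\newcommand{\fnr}{\textsc{fnr}}
\newcommand{\fnp}{\textsc{fnp}}

\begin{document}

\title{The Price of Dependence in Distribution-free Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
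\maketitle

\begin{abstract}
We consider testing $n$ hypotheses whose null statistics have unknown symmetric distributions and are coupled by an unknown Gaussian copula with correlations at most $\rho<1$. The correlations need not decay and the correlation matrix may be singular. We construct a procedure, based on signs and ranks, that controls the false discovery rate over this class for every $n$. For each correlation matrix, it attains the boundary of the oracle threshold to first order. We then find the exact cost of this robustness. For $\rho\le1/2$, the strength needed to identify an unknown number $m$ of signals in normal noise is
\[
\sqrt{2\log(n/m)}+(2+o(1))\sqrt{\tfrac{\rho}{1-\rho}\log\log n}.
\]
We also obtain the counterpart of the Benjamini--Yekutieli correction for the Barber--Cand\`es procedure: its level must be divided by $\exp\{\Theta(\sqrt{\log n\log\log n})\}$. The main tool is a new inequality for the number of exceedances of a Gaussian vector.
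\end{abstract}

\section{Introduction}

Two difficulties are common in large-scale testing: the null distribution of the statistics is not known, and the statistics are dependent. Each has a remedy when it occurs alone. If the null distribution is known, the procedure of \citet{BH} (BH) remains valid under any dependence once its level is divided by about $\log n$ \citep{BY}. If the statistics are independent and symmetric under the null, the procedure of \citet{BC} (BC) uses the negative observations to count the false positives. \citet{AC} showed that it attains the same first-order boundary as BH does with the null distribution in hand.

When the two difficulties occur together, neither remedy applies. There are no P-values to correct, and a single common factor can make one tail of the null statistics far heavier than the other. This paper determines what can be achieved in that situation when the dependence is Gaussian. We show that nothing is lost to first order, even under strong dependence, and that a loss appears at the second order, where we compute it.

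\subsection{The risk and the BC procedure}

We observe $X_1,\dots,X_n$, with $n\ge3$, and large values of $X_i$ are evidence against the $i$-th null hypothesis. Let $\F\subset[n]$ be the set of false nulls. For a rejection set $\R$, put
\[
\fdp(\R)=\frac{|\R\setminus\F|}{|\R|},\qquad \fnp(\R)=\frac{|\F\setminus\R|}{|\F|},
\]
with $0/0=0$. The expectations of these proportions are denoted $\fdr$ and $\fnr$. As in \citet{AC}, the \emph{risk} is $\fdr+\fnr$. Define
\[
\R_t=\{i:X_i\ge t\},\qquad N_+(t)=|\R_t|,\qquad N_-(t)=\#\{i:X_i\le-t\}.
\]
The BC procedure at level $q$ returns the largest set $\R_t$, $t>0$, such that $1+N_-(t)\le qN_+(t)$. It returns the empty set if there is none.

We call a procedure \emph{distribution-free} if its output does not change when an odd, continuous, strictly increasing function is applied to all the observations. The BC procedure is an example.

\subsection{Symmetry under a Gaussian copula}

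For $\rho\in[0,1)$ and an integer $1\le d\le n$, let $\cC(\rho,d)$ be the set of correlation matrices having at most $d$ entries larger than $\rho$ in each row, the diagonal entry included. Thus $d=1$ means that all correlations are at most $\rho$, while a larger $d$ allows near-duplicates. We assume that
\begin{equation}\label{model}
X_i=h_i(Z_i)\ \text{ for } i\notin\F,\qquad (Z_i)_{i\notin\F}\sim\cN(0,\Sigma),\quad\Sigma\in\cC(\rho,d),
\end{equation}
where each $h_i$ is odd and nondecreasing. Both $\Sigma$ and the $h_i$'s are unknown. The statistics indexed by $\F$ are arbitrary and may depend on the others in any way. We write $\cP(\rho,d)$ for this class of models.

Every symmetric distribution is the law of some $h_i(Z_i)$, so $\cP(0,1)$ contains all models with independent symmetric nulls. Normal statistics with unknown, unequal variances are also covered. A bound on the FDR over $\cP(\rho,d)$ extends to mixtures. It therefore applies to normal statistics divided by arbitrary positive denominators that are independent of the numerators. It applies as well to products $T_{1i}T_{2i}$ obtained by splitting a Gaussian sample, if the bound $\rho$ holds for absolute correlations.

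\subsection{The normal model and the price of dependence}

In the normal model $X_i=\mu\IND{i\in\F}+Z_i$ for all $i$, where $Z\sim\cN(0,\Sigma)$ and $|\F|=m$. Take $m=\lfloor n^{1-\beta}\rfloor$ and $\mu=\sqrt{2r\log n}$, with $\beta\in(0,1)$. When $\Sigma=I$, the boundary for vanishing risk is $r=\beta$ \citep{AC,ACR}. The three statements below are special cases of the theorems of this paper.

\begin{cor}
Fix $\rho<1$. There is a distribution-free procedure whose FDR tends to $0$ uniformly over $\cP(\rho,1)$ and whose risk in the normal model tends to $0$ whenever $r>\beta$, for any sequence of matrices in $\cC(\rho,1)$.
\end{cor}

Under independence and with a known null, \citet{ACR} located the boundary precisely: the minimax risk vanishes if and only if $\mu-\sqrt{2\log(n/m)}\to\infty$. Neither of our two difficulties moves this boundary by itself. Indeed, at $t=\sqrt{2\log(n/m)}+1$ the expected number of nulls beyond $\pm t$ is $o(m/\log n)$. This is enough for BC under independence, and for the procedure of \citet{BY} under dependence. Together, the two difficulties do move it.

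\begin{cor}
Fix $\rho\in(0,1/2]$ and $0<\beta_1<\beta_2<1$. Consider the normal models with $\Sigma\in\cC(\rho,1)$ and
\begin{equation}\label{range}
n^{1-\beta_2}\le m\le n^{1-\beta_1},\qquad \mu\ge\sqrt{2\log(n/m)}+c\sqrt{\log\log n}.
\end{equation}
Among distribution-free procedures whose FDR tends to $0$ uniformly over $\cP(\rho,1)$, one has maximum risk tending to $0$ if $c>2\sqrt{\rho/(1-\rho)}$. All have maximum risk at least $1-o(1)$ if $c<2\sqrt{\rho/(1-\rho)}$.
\end{cor}

\begin{cor}
Fix $\rho\in(0,1/2]$ and run BC at level $\exp(-c\sqrt{\log n\log\log n})$. Its largest FDR over $\cP(\rho,1)$ tends to $0$ if $c>\sqrt{8\rho/(1-\rho)}$, and to $1$ if $0<c<\sqrt{8\rho/(1-\rho)}$.
\end{cor}

The correction that BC needs is thus larger than any power of $\log n$, but smaller than any power of $n$.

\subsection{Earlier work on symmetry and dependence}

The BC threshold is widely applied to dependent statistics, in particular in the data-splitting methods of \citet{Du} and \citet{Dai}. Their asymptotic guarantees rest on weak dependence conditions. The finite-sample bounds of \citet{BCS} and \citet{Du} are informative when each null sign is nearly a fair coin given the rest of the data. In \eqref{model}, for fixed $\rho>0$, the matrix $\Sigma$ can have rank $O(\log n)$ and each sign can be determined by the other observations.

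The closest work is that of \citet{Zhang}, who studies the BC threshold under dependence and gives recalibrations of its level, for example by simulation from a Gaussian null law. To our knowledge, neither the order of the worst-case correction over the class \eqref{model} nor the corresponding testing boundary was known.

In other directions, \citet{RRJW} give rates for BH and BC under independence, and \citet{RV} study independent normal nulls with unknown mean and variance. The FDR of BH under Gaussian dependence with known marginals is examined by \citet{Dob} and \citet{Lei}.

\subsection{Content}

Section~\ref{sec:proc} defines the corrected procedure and states its finite-sample guarantee. Section~\ref{sec:agg} compares it with the oracle. Section~\ref{sec:second} gives the second-order boundary, and Section~\ref{sec:BC} treats the BC procedure itself. All proofs are in Section~\ref{sec:proofs}. We write $\phi$, $\Phi$ and $\bPhi=1-\Phi$ for the standard normal density, distribution function and survival function, and we set $\ell=\sqrt{\log\log n}$.

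\section{The corrected procedure}\label{sec:proc}

Define
\[
\kappa_0=\sqrt{\frac{\rho}{1-\rho}},\qquad
\kappa=\begin{cases}\kappa_0,&\rho\le1/2,\\ 1/(2(1-\rho)),&\rho>1/2.\end{cases}
\]
Given $q\in(0,1)$, let $x$ be the smallest number in $[3,\infty)$ such that
\begin{equation}\label{x}
(x+4)\big(1+x\sqrt{2\log n}\big)e^{-x^2/2}\le q/2 .
\end{equation}
Then $x\sim\ell$ if $\log(1/q)=o(\log\log n)$, and $x=o(\sqrt{\log n})$ if $\log(1/q)=o(\log n)$. For real $k\ge1$, let
\begin{equation}\label{B}
B(k)=k\exp\Big\{\Big(2\kappa(x+2)+\frac1x\Big)\sqrt{2\log_+(n/k)}+\frac{12x^2}{1-\rho}\Big\}.
\end{equation}
The \emph{corrected procedure} $\R^*$ returns the largest set $\R_t$, $t>0$, such that
\begin{equation}\label{rule}
B\big(d+N_-(t)\big)\le\tfrac q2\,N_+(t),
\end{equation}
and the empty set if there is none. It is distribution-free. Let $V_+(t)$ and $V_-(t)$ be the numbers of true nulls with $X_i\ge t$ and with $X_i\le-t$.

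\begin{thm}\label{thm:valid}
For every $n\ge3$ and every model in $\cP(\rho,d)$, with probability at least $1-q/2$,
\begin{equation}\label{envelope}
V_+(t)\le B\big(d+N_-(t)\big)\quad\text{for all }t>0 .
\end{equation}
Consequently $\P(\fdp(\R^*)>q/2)\le q/2$ and $\fdr(\R^*)\le q$.
\end{thm}

For independent signs, simultaneous bounds of this type are given by \citet{KR} using martingales. Here we use only that $V_+(t)$ and $V_-(t)$ have the same law, together with the following fact about that law.

\begin{prp}\label{prp:main}
Let $Z\sim\cN(0,\Sigma)$ have at most $n$ coordinates, with $\Sigma\in\cC(\rho,d)$. Let $N=\#\{i:Z_i>u_i\}$ for arbitrary $u_i\in[0,\infty]$. Take $x\ge3$ with $e^{x^2}\ge2\log n$ and a real $k\in[d,n]$, and put
\[
K=k\exp\Big\{2\kappa(x+2)\sqrt{2\log(n/k)}+\frac{12x^2}{1-\rho}\Big\}.
\]
Then $\P(N\le k)\le2e^{-x^2/2}$ or $\P(N>K)\le(x+2)e^{-x^2/2}$.
\end{prp}

So the quantiles of $\log N$ are close to one another on the scale of $\log n$. Under strong dependence this cannot be seen by comparing $N$ with its mean, which may exceed its median by a power of $n$.

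\begin{rem}\label{rem:spectral}
If the smallest eigenvalue of $\Sigma$ is at least $1-\rho$, then Proposition~\ref{prp:main}, and with it all our upper bounds, holds with $\kappa_0$ in place of $\kappa$. The matrices in our lower bounds have this property. On that smaller class our constants are therefore exact for every $\rho<1$. On $\cC(\rho,d)$ with $\rho>1/2$ we obtain the exact orders, but the constant remains open.
\end{rem}

\begin{rem}
Only the leading constant in \eqref{B} has been optimized. Although $\R^*$ is valid for every $n$, the last term in the exponent makes it far too conservative for data sets of ordinary size. Its role is to establish the limits of the problem.
\end{rem}

\section{The performance in the AGG model}\label{sec:agg}

Following \citet{AC}, a survival function $\Psi$ is asymptotically generalized Gaussian (AGG) with exponent $\gamma>0$ if $\log\Psi(t)\sim-t^\gamma/\gamma$ as $t\to\infty$. Fix such a $\Psi$, symmetric about $0$. Let $h$ be odd and nondecreasing, and such that $h(Z_1)$ has survival function $\Psi$. We consider
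\begin{equation}\label{agg}
X_i=\mu\IND{i\in\F}+h(Z_i),\qquad |\F|=m=\lfloor n^{1-\beta}\rfloor,\qquad\mu=(\gamma r\log n)^{1/\gamma},
\end{equation}
where $Z\sim\cN(0,\Sigma_n)$, and $\beta\in(0,1)$ and $r>0$ are fixed.

The benchmark is the oracle of \citet{AC}, which knows $\F$ and picks the best threshold for each realization. Its risk is $\E\min_t\{\fdp(\R_t)+\fnp(\R_t)\}$. Under dependence its boundary varies with $\Sigma_n$. Let $Z_{(l)}$ be the $l$-th largest coordinate of $Z$, let $\zeta_n$ be a median of $Z_{(m)}$, and put $r_n^*=\zeta_n^2/(2\log n)$.

\begin{thm}\label{thm:oracle}
In the model \eqref{agg}, let $\Sigma_n\in\cC(\rho,d)$ with $\rho<1$ fixed and $d\le n^\delta$ for a fixed $\delta<1-\beta$. Then
\[
(1-\rho)\beta-o(1)\le r_n^*\le\beta+o(1).
\]
Suppose, passing to a subsequence if needed, that $r_n^*\to r^*$.
\begin{enumerate}
\item[(a)] If $r<r^*$, the oracle risk is at least $1-o(1)$.
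\item[(b)] If $r>r^*$ and $\log(1/q)=o(\log n)$, then $\fnr(\R^*)\to0$. If also $q\to0$, the risk of $\R^*$ tends to $0$.
\end{enumerate}
\end{thm}

\begin{rem}
Independence gives $r^*=\beta$ and equicorrelation gives $r^*=(1-\rho)\beta$. When $r^*<r<\beta$, the distribution-free procedure succeeds while BH fails, even though BH is given $\Psi$. To see the latter, note that a vanishing risk requires at most $2m$ rejections with probability tending to 1. The BH threshold $\tau$ then satisfies $\Psi(\tau)\le2m/n$, so $\tau-\mu\to\infty$.
\end{rem}

\begin{rem}
The condition on $d$ is essentially necessary. Let $\xi_i$ be IID standard normal and let $S$ be an independent random sign. For a set $A$ of size $m$, put $X_i=S(\mu+\xi_i)$ for $i\in A$ and $X_i=\xi_i$ otherwise. This is a mixture of models in $\cP(0,m)$ with no false nulls. Given $S=1$, it is the independent normal model. A procedure with FDR at most $q$ over $\cP(0,m)$ therefore has $\fnr\ge1-2q$ in that normal model, however large $\mu$ is.

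If $A$ is drawn at random, the $X_i$'s in this example have correlations at most $(m\mu/n)^2$. So the copula assumption cannot be replaced by a bound on ordinary correlations, even a polynomially small one.
\end{rem}

\section{The second-order boundary}\label{sec:second}

Let $\cM_n(c)$ be the set of models
\[
X_i=g\big(\mu\IND{i\in\F}+Z_i\big),\qquad Z\sim\cN(0,\Sigma),\quad\Sigma\in\cC(\rho,d),
\]
where $m=|\F|$ and $\mu$ satisfy \eqref{range}, and $g$ is odd, continuous and strictly increasing. For a distribution-free procedure $g$ plays no role. Including it lets us state the lower bound for all procedures. Let $\cM_n^0(c)$ be the subset where $\Sigma=I$.

\begin{thm}\label{thm:second}
Fix $\rho\in(0,1)$ and $0<\beta_1<\beta_2<1$, and let $d\le n^\delta$ for a fixed $\delta<1-\beta_2$.
\begin{enumerate}
\item[(a)] If $c>2\kappa$ and $\log(1/q)=o(\log\log n)$, then $\fnr(\R^*)\to0$ uniformly over $\cM_n(c)$.
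\item[(b)] If $c<2\kappa_0$, every procedure with FDR at most $q$ over $\cP(\rho,1)$ has maximum risk over $\cM_n^0(c)$ at least $1-q-o(1)$.
\end{enumerate}
\end{thm}

Part (b) shows that the cost of guarding against dependence is paid even when the noise is in fact independent. The constant can be read as follows. A common factor of size $w$ displaces the two tails relative to each other by $2\kappa_0w$ standard deviations. About $\sqrt{\log n}$ independent factors can act at different depths in the tails, and the largest of them is close to $\sqrt{\log\log n}$. Part (a) says that, for $\rho\le1/2$, no correlation structure does more harm than this.

\section{The performance of the BC method}\label{sec:BC}

\begin{thm}\label{thm:BC}
\begin{enumerate}
\item[(a)] Fix $\rho\in(0,1)$ and run BC at level $\exp(-c\sqrt{\log n\log\log n})$, with $c>0$. Its largest FDR over $\cP(\rho,1)$ tends to $0$ if $c>2\sqrt2\,\kappa$, and to $1$ if $c<2\sqrt2\,\kappa_0$.
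\item[(b)] Run BC at a fixed level $q\in(0,1)$, and let $\rho=\rho_n$. If $\rho\log n\log\log n\to\infty$, its largest FDR over $\cP(\rho,1)$ tends to $1$.
\item[(c)] If instead $\rho\log n\log\log n\to0$, then for every $\eps>0$ and every $k_n\to\infty$, uniformly over $\cP(\rho,1)$,
\[
\P\big(\fdp(\R_{\rm BC})>q+\eps\ \text{ and }\ |\R_{\rm BC}|\ge k_n\big)\to0 .
\]
\end{enumerate}
\end{thm}

In the examples behind the negative statements, all the hypotheses are null and BC rejects polynomially many of them. Parts (b) and (c) thus identify $1/(\log n\log\log n)$ as the order of correlation that the uncorrected method tolerates.

\section{Proofs}\label{sec:proofs}

We use the following known results, in which $G$ is a standard Gaussian vector.

\begin{enumerate}
\item[(F1)] If $f$ is $\sigma$-Lipschitz, then $\log\E e^{\lambda(f(G)-\E f(G))}\le\lambda^2\sigma^2/2$ for all real $\lambda$. Also, for $x>0$, $\P(f(G)\le s)\ge\bPhi(x)$ implies $\P(f(G)>s+2\sigma x)\le\bPhi(x)$. These are Gaussian concentration and isoperimetry \citep{BLM}.
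\item[(F2)] If $f$ is convex and Lipschitz, then $\lambda\mapsto\lambda^{-1}\log\E e^{\lambda f(G)}$, with value $\E f(G)$ at $0$, is convex on $\mathbb R$ \citep[Theorem 1]{WKChen}.
\item[(F3)] If two Gaussian vectors $Y,Y'$ have the same mean and $\mathrm{Var}(Y_i-Y_j)\ge\mathrm{Var}(Y_i'-Y_j')$ for all $i,j$, then $\E\max_iY_i\ge\E\max_iY_i'$. This is the Sudakov--Fernique inequality \citep[Theorem 2.2.3]{AT}.
\item[(F4)] The vertices of a graph with maximum degree less than $j$ can be partitioned into $j$ independent sets whose sizes differ by at most one \citep{HS}.
\item[(F5)] If $Z,Z'$ are centered Gaussian vectors with unit variances and $\E Z_iZ_j\le\E Z_i'Z_j'$ for all $i,j$, then $\E f(Z)\le\E f(Z')$ for every bounded measurable supermodular $f$ \citep{MS}.
\end{enumerate}

Let $e_p$ be the expected maximum of $p$ independent standard normal variables, so that $0\le e_p\le\sqrt{2\log p}$. Since $\log\Phi$ is concave, Jensen's inequality gives $\log\Phi(e_p)\ge-1/p$, and hence $\bPhi(e_p)\le1/p$. As $\bPhi(z)\ge\phi(z)/(1+z)$ for $z\ge0$,
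\begin{equation}\label{ep}
p\le\sqrt{2\pi}\,(1+e_p)\,e^{e_p^2/2}.
\end{equation}
We also use that $\bPhi(z)e^{z^2/2}$ is decreasing on $\mathbb R$.

\subsection{Proof of Proposition~\ref{prp:main}}

We pass from counts to averages of the largest coordinates, which are convex functions. In the next two lemmas, $I$ is a set of at most $n$ coordinates of $Z$, and $Y_i=Z_i-w_i$ with fixed $w_i\in[0,\eta]$. For $l\le|I|$, let $S_l$ be the average of the $l$ largest values among $(Y_i)_{i\in I}$, and let $s_l=\E S_l$. Note that $s_l$ is nonincreasing in $l$.

The first lemma says that $S_l$ fluctuates less when its mean is large. For the maximum, this phenomenon was found by \citet{DEZ} and obtained in sharp form by \citet{YChen}, also by way of Gaussian convexity.

\begin{lem}\label{lem:conc}
Let $U>\sqrt{2\log(n/l)}$. Then $s_l<U$. Moreover, for $x>0$ and any $v\ge\min\{\rho+d/l,\ 1-(s_l)_+^2/U^2\}$,
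\[
\P\big(S_l\le s_l-x\sqrt v\big)\le e^{-x^2/2},\qquad
\P\Big(S_l\ge s_l+x\sqrt v+\frac{x^2}{2U}\Big)\le e^{-x^2/2}.
\]
\end{lem}

\begin{proof}
The variable $S_l$ is the maximum of the averages of $Y$ over sets of size $l$. Each such average has variance at most $\sigma^2:=\min\{1,\rho+d/l\}$. So $S_l$ is a convex, $\sigma$-Lipschitz function of a standard Gaussian vector.

Let $\varphi(\lambda)=\lambda^{-1}\log\E e^{\lambda S_l}$. For $\lambda>0$, convexity of the exponential gives $e^{\lambda S_l}\le l^{-1}\sum_{i\in I}e^{\lambda Z_i}$. Therefore $\varphi(\lambda)<U^2/(2\lambda)+\lambda/2$, and in particular $s_l\le\varphi(U)<U$.

If $s_l>0$, take $\lambda_0=U^2/s_l>U$. By (F2), for every nonzero $\lambda\le U$,
\[
\frac{\varphi(\lambda)-s_l}{\lambda}\le\frac{\varphi(\lambda_0)-s_l}{\lambda_0}\le\frac12\Big(1-\frac{s_l^2}{U^2}\Big).
\]
Together with (F1), this gives in all cases $\log\E e^{\lambda(S_l-s_l)}\le\lambda^2v/2$ for all $\lambda\le U$. Apply Chernoff's bound with $\lambda=-x/\sqrt v$ for the lower tail, and with $\lambda=\min\{x/\sqrt v,U\}$ for the upper tail.
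\end{proof}

The second lemma says that the top values cannot be too crowded. It uses rotation towards an independent copy, a device familiar from the study of multiple peaks \citep{Chat,DEZ}.

\begin{lem}\label{lem:growth}
Let $j\ge d$ and $p\ge1$ be integers with $jp\le|I|$, and put $\Delta=s_j-s_{jp}$. Then
\[
(1-\rho)\,e_p^2/2\le\Delta\big((s_{jp})_++\eta\big)+\Delta^2/2 .
\]
\end{lem}

\begin{proof}
Let $A$ index the $jp$ largest $Y_i$'s, with ties broken by index. Join two distinct indices when their correlation exceeds $\rho$. By (F4), $A$ splits into $j$ classes of size $p$ inside which all correlations are at most $\rho$. Fix one such partition for each possible value of $A$.

Let $Z'$ be an independent copy of $Z$. For $\theta\in[0,\pi/2]$, the vector $Y^\theta=Z\cos\theta+Z'\sin\theta-w$ has the law of $Y$. Condition on $Z$, write $c_i=Z_i\cos\theta-w_i$, and let $\xi_i$ be IID standard normal. For each class $C$, (F3) gives
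\[
\E\Big[\max_{i\in C}Y_i^\theta\,\Big|\,Z\Big]\ge\E\Big[\max_{i\in C}\big(c_i+\sqrt{1-\rho}\,\xi_i\sin\theta\big)\,\Big|\,Z\Big]\ge\frac1p\sum_{i\in C}c_i+\sqrt{1-\rho}\,e_p\sin\theta .
\]
The last step evaluates the maximum at the index maximizing $\xi_i$, which is uniform on $C$.

The average of the $j$ class maxima is at most the average of the $j$ largest $Y^\theta_i$. Moreover $c_i=Y_i-(1-\cos\theta)Z_i$, and the average of $Z_i$ over $A$ has expectation at most $z:=(s_{jp})_++\eta$. Taking expectations,
\[
s_j\ge s_{jp}-(1-\cos\theta)z+\sqrt{1-\rho}\,e_p\sin\theta .
\]
Maximizing over $\theta$ yields $(\Delta+z)^2\ge z^2+(1-\rho)e_p^2$, which is the claim.
\end{proof}

We now prove the proposition. Put
\[
\alpha=e^{-x^2/2},\qquad y=\sqrt{2\log(n/k)},\qquad U=\sqrt{y^2+x^2},\qquad H=2\log n+x^2 .
\]
Then $x\le U\le\sqrt H$ and $11\le H\le2e^{x^2}$. We assume that $\P(N\le k)>2\alpha$ and bound $\P(N>K)$.

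\paragraph{Grouping the thresholds.}
The indices with $u_i\ge U$ contribute at most $ne^{-U^2/2}=k\alpha$ to $\E N$. So they contribute more than $k$ to $N$ with probability at most $\alpha$.

Divide $[0,U)$ into $M=\lceil x\rceil$ intervals of length $\eta=U/M\le U/x$. Fix one of them, $[u,u+\eta)$, and let $I$ be the set of indices whose threshold lies in it. Set $w_i=u_i-u$. The contribution of $I$ to $N$ is then $N_I=\#\{i\in I:Y_i>u\}$.

Let $j=\lceil Hk\rceil$, and let $p\ge1$ be any integer with $\P(N_I\ge jp)>\alpha$. In particular $jp\le|I|$. Our aim is to bound $p$.

\paragraph{The two means are close.}
We have $\P(\max_iZ_i>\sqrt H)\le\alpha$. Hence, with probability larger than $\alpha$, at most $k$ of the $Y_i$'s exceed $u$ and none exceeds $\sqrt H$. On that event
\[
S_j\le u+k\sqrt H/j\le u+1/U .
\]
Also $S_{jp}>u$ with probability larger than $\alpha$. Let $b=(s_{jp})_+$ and $v=\min\{\rho+1/H,\ 1-b^2/U^2\}$. Since $d/j\le1/H$ and $s_j\ge s_{jp}$, Lemma~\ref{lem:conc} applies with this $v$ to both $l=j$ and $l=jp$. It gives
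\[
s_j-x\sqrt v\le u+1/U,\qquad u\le s_{jp}+x\sqrt v+x^2/(2U).
\]
Consequently
\begin{equation}\label{Delta}
\Delta=s_j-s_{jp}\le2x\sqrt v+x^2/U\le3x .
\end{equation}

\paragraph{Bounding $p$.}
Let $\psi=(1-\rho)\kappa$, which equals $\max\{s\sqrt{1-s^2}:0\le s\le\sqrt\rho\}$. Note that $\sqrt\rho\le2\psi\le1$. From $\sqrt v\le\sqrt\rho+1/U$ we get $\sqrt{v(1-v)}\le\psi+1/U$, by treating the cases $v\le\rho$ and $v>\rho$ separately. Using $b\le U\sqrt{1-v}$ and \eqref{Delta},
\[
\Delta b\le2x\psi U+2x+x^2,\qquad \Delta\eta\le4\psi U+2+x,\qquad\Delta^2/2\le\tfrac92x^2 .
\]
We add these bounds and use $U\le y+x$ and $x\ge3$. Lemma~\ref{lem:growth} then gives
\[
(1-\rho)e_p^2/2\le2\psi(x+2)y+\tfrac{13}2x^2+5x+2\le2\psi(x+2)y+9x^2 .
\]
Since $e_p\le\sqrt H$ and $\sqrt{2\pi}(1+\sqrt H)\le H$, inequality \eqref{ep} shows that $p\le HD$, where
\[
D=\exp\{2\kappa(x+2)y+9x^2/(1-\rho)\}.
\]

\paragraph{Conclusion.}
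It follows that $\P(N_I\ge jp)\le\alpha$ for $p=\lfloor HD\rfloor+1$, and for this $p$ we have $jp\le4H^2Dk$. Summing over the groups, outside an event of probability at most $(M+1)\alpha\le(x+2)\alpha$,
\[
N\le k+4MH^2Dk\le20(x+1)e^{2x^2}Dk\le e^{3x^2}Dk\le K .
\]
This proves the proposition. \qed

\paragraph{Proof of Remark~\ref{rem:spectral}.}
Here $Z_i=\langle a_i,G\rangle+\sqrt{1-\rho}\,\xi_i$, with $|a_i|=\sqrt\rho$ and independent standard normal $\xi_i$. Let $k_1=4x^2k$. We may assume that $k_1<n$ and that some $u_i$ is finite, as otherwise $N\le K$. Put $f(G)=\E[N\mid G]/n$. Concavity of $\phi\circ\Phi^{-1}$ gives $|\nabla f|\le\kappa_0\,\phi(\Phi^{-1}(f))$, so $\Phi^{-1}(f)$ is $\kappa_0$-Lipschitz.

When $nf>k_1$, Chernoff's bound gives $\P(N\le k\mid G)\le e^{-k_1/8}\le\alpha$. Thus $\P(N\le k)>2\alpha$ implies $\P(nf\le k_1)>\alpha\ge\bPhi(x)$. Note that $\bPhi^{-1}(k_1/n)\le y$, and that $\phi/\bPhi\le y+1$ on $(-\infty,y]$. By (F1), $nf\le k_1e^{2\kappa_0x(y+1)}$ with probability at least $1-\alpha$. By Markov's inequality, $N\le k_1e^{2\kappa_0x(y+1)}/\alpha$ with probability at least $1-2\alpha$. This bound is at most $K$, computed with $\kappa_0$. \qed

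\subsection{Proof of Theorem~\ref{thm:valid}}

For $t>0$, the set $\{z:h_i(z)\ge t\}$ is a half-line, possibly empty, with endpoint in $[0,\infty]$. So $V_+(t)$ is almost surely a count of the kind in Proposition~\ref{prp:main}. Replacing $Z$ by $-Z$ shows that $V_-(t)$ has the same law.

Suppose that, for given $k$ and $K$, every $t>0$ satisfies $\P(V_-(t)\le k)\le\alpha_1$ or $\P(V_+(t)>K)\le\alpha_2$. Then
\begin{equation}\label{nested}
\P\big(\exists\,t>0:\ V_-(t)\le k\text{ and }V_+(t)>K\big)\le\alpha_1+\alpha_2 .
\end{equation}
Indeed, the events $\{V_-(t)\le k\}$ are monotone in $t$. Their union over the values of $t$ of the first kind is thus an increasing countable union, and has probability at most $\alpha_1$. The same argument applies to $\{V_+(t)>K\}$ over the values of the second kind.

Let $k_j=n\exp(-j^2/(2x^2))$ for the integers $0\le j\le x\sqrt{2\log(n/d)}$, and let $K_j$ be the value of $K$ for $k=k_j$. By \eqref{x} we have $e^{x^2}\ge2\log n$, so Proposition~\ref{prp:main} applies. By \eqref{nested} and \eqref{x}, with probability at least $1-q/2$, the inequality $V_-(t)\le k_j$ implies $V_+(t)\le K_j$ for all $t$ and $j$.

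On this event, fix $t$ and put $k=d+V_-(t)$. If $k>n$, then $V_+(t)\le n\le B(k)$. Otherwise let $y=\sqrt{2\log(n/k)}$ and $j=\lfloor xy\rfloor$. Then $k\le k_j\le ke^{y/x}$, and so $V_+(t)\le K_j\le B(k)$.

Finally, $n\wedge B(k)$ is nondecreasing in $k$. For $k\le n$ we can write $\log(B(k)/n)=-y^2/2+\theta y+C$ with $\theta,C>0$, and this is positive for $y\le\theta$ and decreasing in $y$ for $y\ge\theta$. For $k\ge n$ we have $B(k)\ge n$. As $V_+(t)\le n$ and $V_-(t)\le N_-(t)$, we obtain \eqref{envelope}. With \eqref{rule}, it gives $\fdp(\R^*)\le q/2$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{The range of $r_n^*$.}
Markov's inequality gives $\P(Z_{(m)}\ge z)\le n\bPhi(z)/m$, so $\zeta_n\le\sqrt{2\log(n/m)}$. For the lower bound, use (F4) to split $[n]$ into $2m$ classes of size at least $p=\lfloor n/(2m)\rfloor$, with correlations at most $\rho$ inside each class. By (F3) and (F1), each class maximum falls below $\sqrt{1-\rho}\,e_p-3$ with probability at most $e^{-9/2}$. The probability that more than $m$ of them do so is less than $1/2$. Hence $\zeta_n\ge\sqrt{1-\rho}\,e_p-3$, and $e_p\sim\sqrt{2\beta\log n}$.

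\medskip
Next we show that order statistics of comparable rank are close.

\begin{lem}\label{lem:flat}
For any correlation matrix, any integers $1\le k\le l\le n$ and any $u,s>0$,
\[
\P\big(Z_{(k)}\ge u,\ Z_{(k)}>Z_{(l)}+2s\big)\le(l/k)\,e^{-us+s^2/2}.
\]
\end{lem}

\begin{proof}
Write $Z_i=\langle a_i,G\rangle$ with $|a_i|=1$. Let $A_i=\{Z_i\ge u,\ Z_i>Z_{(l)}+2s\}$ and $A_i'=\{Z_i>Z_{(l)}\}$. Translating $G$ by $-sa_i$ lowers $Z_i$ by $s$ and moves every coordinate by at most $s$. So it maps $A_i$ into $A_i'$. On $A_i$, the ratio of the Gaussian density at $G$ to that at $G-sa_i$ is $e^{-sZ_i+s^2/2}\le e^{-us+s^2/2}$. Thus
\[
\sum_i\P(A_i)\le e^{-us+s^2/2}\sum_i\P(A_i')\le le^{-us+s^2/2}.
\]
On the event in the statement, at least $k$ of the $A_i$'s occur. Markov's inequality concludes.
\end{proof}

By (F1), $Z_{(m)}=\zeta_n+O_{\mathbb P}(1)$. Let $l=l_n$ satisfy $\log(l/m)=o(\log n)$. Apply the lemma to the ranks $l\wedge m$ and $l\vee m$, with $u=\zeta_n/2$ and $s=\eps u$ for an arbitrary fixed $\eps\in(0,1)$. Since $\zeta_n^2\asymp\log n$, we get $Z_{(l)}/\zeta_n\to1$ in probability. The AGG property implies $h(z)^\gamma\sim\gamma z^2/2$ as $z\to\infty$. Therefore
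\begin{equation}\label{quantile}
h(Z_{(l)})\big/(\gamma r^*\log n)^{1/\gamma}\to1\quad\text{in probability},
\end{equation}
and the same holds for $-Z$. In both parts below, $t=(\gamma r'\log n)^{1/\gamma}$ with $r'$ strictly between $r$ and $r^*$. Note that $\E\fnp(\R_t)=1-\Psi(t-\mu)$.

\paragraph{Part (a).}
Take $l=\lceil m\log n\rceil$. By \eqref{quantile}, $|\R_t|\ge l$ with probability tending to 1. Every threshold at most $t$ then has $\fdp\ge1-m/l$. Every threshold above $t$ has $\fnp\ge\fnp(\R_t)$, which tends to 1 in probability because $t-\mu\to\infty$.

\paragraph{Part (b).}
Now $t-\mu\to-\infty$. So $\E\fnp(\R_t)\to0$, and $N_+(t)\ge m/2$ with probability tending to 1. Let $\Gamma=B(1)=n^{o(1)}$, and note that $B(k)\le\Gamma k$ for all $k\ge1$. Take $l=\lfloor qm/(8\Gamma)\rfloor$, which is $mn^{-o(1)}$ and eventually exceeds $d$. By \eqref{quantile} for $-Z$, and since $\mu>0$, we have $N_-(t)<l$ with probability tending to 1. In that case
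\[
B(d+N_-(t))\le2l\Gamma\le qm/4 .
\]
So \eqref{rule} holds at $t$, and $\R^*\supset\R_t$, with probability tending to 1. The statement on the risk follows from Theorem~\ref{thm:valid}. \qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{sec:proof-second}

\paragraph{Part (a).}
By invariance we may take $g$ to be the identity. Let $y=\sqrt{2\log(n/m)}$ and $t=y+c'\ell$, with $2\kappa<c'<c$. Then $\E\fnp(\R_t)=\Phi(t-\mu)\to0$.

Put $k=ne^{-t^2/2}$, so that $k=mn^{-o(1)}$ and $k\le me^{-c'\ell y}$. We have $d=o(k)$ and $\E N_-(t)\le n\bPhi(t)\le k/t$. Hence $d+N_-(t)\le k$ with probability tending to 1. Since $x\sim\ell$ and $t\sim y\asymp\sqrt{\log n}$,
\[
B(k)\le m\exp\{-(c'-2\kappa-o(1))\,\ell y\}=o(qm).
\]
By the monotonicity of $n\wedge B$, condition \eqref{rule} holds at $t$ with probability tending to 1. All these estimates are uniform over $\cM_n(c)$.

\medskip
For part (b) we give two explanations of the same data, a scheme used in multiple testing by \citet{RV}. In one, a cluster of large values consists of signals. In the other, it consists of nulls lifted by a common factor.

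\paragraph{A factor model for the nulls.}
Fix $0<\beta'<\beta''<1$. Let $a_j=\sqrt{2\beta'\log n}+j\ell^2$ for $1\le j\le J$, where $J$ is the largest integer with $a_J\le\sqrt{2\beta''\log n}$. Then $J\asymp\sqrt{\log n}/\ell^2$ and $2\log J\sim\ell^2$.

Let $W_1,\dots,W_J$ be IID standard normal. Let $j^*$ index the largest, and write $w=W_{j^*}$ and $a=a_{j^*}$. For a suitable $\delta_n\to0$, the event
\[
\Omega=\Big\{w\ge(1-\delta_n)\ell,\ \max_j|W_j|\le2\ell\Big\}
\]
has probability tending to 1. The estimates below are uniform over $W\in\Omega$.

Let $\omega\in\{1/J,1/(4J)\}$. Independently of $W$ and of each other, the indices receive label $j$ with probability $\omega$ for each $j\in[J]$, and are declared false nulls otherwise. For an index $i$ with label $j$, set
\[
Z_i=\sqrt\rho\,W_j+\sqrt{1-\rho}\,\xi_i,\qquad X_i=\mathrm{sign}(Z_i)\Big(A_i+j\,\IND{|Z_i|>\sqrt{1-\rho}\,a_j}\Big),
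\]
where $\xi_i$ is standard normal and $A_i$ is uniform on $(0,1)$, all independent. Given the labels and the $A_i$'s, assumption \eqref{model} holds with $d=1$. So this is a mixture of models in $\cP(\rho,1)$, however the false nulls are generated.

Given $W$, let $f_W$ be the sub-probability density of $X_i$ on the event that $i$ is null. It is at most $J\omega$ on $(-1,1)$. On $(j,j+1)$ and $(-j-1,-j)$ it takes the respective constant values
\[
P_j^+=\omega\bPhi(a_j-\kappa_0W_j),\qquad P_j^-=\omega\bPhi(a_j+\kappa_0W_j).
\]
Let $P_j=P_j^+\vee P_j^-$. Because $\bPhi(z)e^{z^2/2}$ is decreasing, on $\Omega$ we have, for any fixed $C$,
\begin{equation}\label{ratio}
\frac{P_{j^*}^+}{P_{j^*}^-}\ge e^{2\kappa_0wa},\qquad
\sum_{j>j^*}P_j\le J\omega\,\bPhi(a+\ell^2-2\kappa_0\ell)=o\big(\omega\bPhi(a+C\ell)\big).
\end{equation}

\paragraph{Part (b): embedding the nulls in a normal mixture.}
Take $\beta_1<\beta'<\beta''<\beta_2$ and $\omega=1/(4J)$, and choose $c'>0$ with $c<c'<2\kappa_0$. For $W\in\Omega$, define
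\[
b=\sqrt\ell,\qquad\eps=\frac{P_{j^*}^+}{1-2\bPhi(b)},\qquad t=\sqrt{2\log(1/\eps)},\qquad\mu=t+c'\ell .
\]
Since $\log(1/\eps)=(a-\kappa_0w)^2/2+O(\ell^2)$, we have $t=a-\kappa_0w+o(1)$. Let $\pi=(1-\eps)\phi+\eps\phi(\cdot-\mu)$, and note that $\pi(s)\ge\pi(-s)$ for $s>0$. We construct an odd, continuous, strictly increasing $g$ such that the image of $\pi$ under $g$ has a density $\pi_g\ge f_W$.

Set $P_0=1/4$ and $P_{J+1}=0$. Choose points $0=s_0<s_1<\dots<s_{J+2}=\infty$ with $s_{j^*}=\mu-b$ and $s_{j^*+1}=\mu+b$, such that
\[
\int_{s_j}^{s_{j+1}}\pi(-s)\,ds\ge P_j\qquad\text{for all }j\ne j^*.
\]
This is possible for large $n$. Below $\mu-b$, the available mass tends to $1/2$ and the required mass is $1/4+o(1)$. Above $\mu+b=a+O(\ell)$, the available mass is at least $(1-\eps)\bPhi(\mu+b)$, which exceeds the required mass by \eqref{ratio}. Sharing each surplus equally makes the choice measurable in $W$.

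Let $g$ map $[s_j,s_{j+1})$ onto $[j,j+1)$, with derivative proportional to $\pi(-s)$ if $j\ne j^*$ and to $\pi(s)$ if $j=j^*$. Extend $g$ by oddness. For $j\ne j^*$, the density $\pi_g$ is constant and at least $P_j$ on $(-j-1,-j)$, and it is no smaller on $(j,j+1)$. On $(j^*,j^*+1)$ it equals $Q=\int_{\mu-b}^{\mu+b}\pi$, and
\begin{equation}\label{Q}
P_{j^*}^+\le Q\le P_{j^*}^++\bPhi(\mu-b)=P_{j^*}^++o(\eps).
\end{equation}
On $(-j^*-1,-j^*)$ its values are $Q\pi(-s)/\pi(s)$ with $|s-\mu|\le b$. For such $s$,
\[
\frac{\pi(s)}{\pi(-s)}\le1+\frac{\eps}{1-\eps}\,e^{\mu^2/2+\mu b}=\exp\{(c'+o(1))\,\ell a\}\le\frac{P_{j^*}^+}{P_{j^*}^-},
\]
by \eqref{ratio} and $c'<2\kappa_0$. This proves that $\pi_g\ge f_W$.

\paragraph{Part (b): the two explanations.}
Given $W\in\Omega$, draw the false nulls independently from the probability density $\frac43(\pi_g-f_W)$. Outside $\Omega$, set them to $0$. Write $\F_1$ for the set of false nulls in this model, and $\fdp_1$ for the corresponding proportion for the procedure $\R$ under study. By assumption $\E\fdp_1\le q$.

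Given $W\in\Omega$, the $X_i$'s are IID with density $\pi_g$. Enlarging the probability space, we can therefore write
\[
X_i=g\big(\mu\IND{i\in\F_2}+\xi_i'\big),
\]
where, given $W$, the set $\F_2$ contains each index independently with probability $\eps$, and the $\xi'_i$ are IID standard normal and independent of $\F_2$. Let $\fdp_2$ and $\fnp_2$ be the proportions relative to $\F_2$.

We have $|\F_2|/(n\eps)\to1$ in probability. So, with probability tending to 1, $(|\F_2|,\mu)$ satisfies \eqref{range} and the model given $(W,\F_2)$ belongs to $\cM_n^0(c)$. If $M_n$ is the maximum risk of $\R$ over that class, then
\[
\E[\fdp_2+\fnp_2\mid W]\le M_n+o(1).
\]

Let $T=\{i:j^*<X_i<j^*+1\}$. Given $W$, the expected size of $\F_1\cap T$ is $n(Q-P_{j^*}^+)$, which is $o(n\eps)$ by \eqref{Q}. The expected size of $\F_2\setminus T$ is $2\bPhi(b)n\eps=o(n\eps)$. Hence $|\F_1\cap\F_2|/|\F_2|\to0$ in probability.

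Fix $\theta>0$. If $|\R|<\theta|\F_2|$, then $\fnp_2>1-\theta$. Otherwise
\[
\fdp_1+\fdp_2\ge\frac{|\R\setminus(\F_1\cap\F_2)|}{|\R|}\ge1-\frac{|\F_1\cap\F_2|}{\theta|\F_2|}.
\]
As $\theta$ is arbitrary, $\E[\fdp_1+\fdp_2+\fnp_2\mid W]\ge1-o(1)$ on $\Omega$. Integrating over $\Omega$ gives $q+M_n\ge1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:BC}}

\paragraph{The upper bound in (a).}
Apply Theorem~\ref{thm:valid} with $d=1$ and $q=1/\log\log n$. Then
\[
\log B(1)=(2\sqrt2\,\kappa+o(1))\sqrt{\log n\log\log n}.
\]
With probability tending to 1, $V_+(t)\le B(1)(1+N_-(t))$ for all $t>0$. On that event the FDP of BC is at most $B(1)$ times its level, and this product tends to 0.

\paragraph{The lower bound in (a), and part (b).}
Use the factor model of Section~\ref{sec:proof-second} with $\omega=1/J$, so that all hypotheses are null. In (b), first replace $\rho$ by $\rho\wedge\frac12$; the estimates \eqref{ratio} are uniform over bounded $\kappa_0$.

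Given $W\in\Omega$, the counts $N_\pm(j^*)$ are binomial. By \eqref{ratio} their means are $(1+o(1))nP_{j^*}^\pm$, and both are at least $n^{1-\beta''-o(1)}$. So, with probability tending to 1,
\[
\frac{1+N_-(j^*)}{N_+(j^*)}\le2e^{-2\kappa_0wa}\le2\exp\Big\{-2\kappa_0(1-\delta_n)\sqrt{2\beta'\log n\log\log n}\Big\}.
\]
In (a), this is eventually below the level if $\beta'$ is close enough to 1. In (b), it tends to 0. In both cases BC rejects at least $N_+(j^*)$ hypotheses, and its FDP is 1.

\paragraph{Part (c).}
Fix $\delta\in(0,1)$. Let $N=\#\{i:Z_i>u_i\}$ with $u_i\ge0$, and $\nu=\E N$. We claim that, for large $n$ and all $k\ge\nu\vee1$,
\begin{equation}\label{weak}
\P(|N-\nu|>\delta k)\le C_\delta\big(k^{-1}+(\log n)^{-2}\big).
\end{equation}
The function $f=(|N-\nu|-\delta k/2)_+$ is a convex function of a sum of nondecreasing functions of single coordinates, so it is supermodular. By (F5), it suffices to bound $\E f$ when $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_i$, with $W$ and the $\xi_i$'s IID standard normal. Let
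\[
\nu(W)=\E[N\mid W]=\sum_i\bPhi\Big(\frac{u_i-\sqrt\rho\,W}{\sqrt{1-\rho}}\Big).
\]

Suppose that $|W|\le3\ell$. For $u_i\le2\sqrt{\log n}$, the argument of $\bPhi$ is $u_i+o(1/\sqrt{\log n})$, so the term is $(1+o(1))\bPhi(u_i)$. The other indices contribute $o(1)$ to both $\nu$ and $\nu(W)$. Thus $|\nu(W)-\nu|\le\delta k/4$ for large $n$, and
\[
\E[f\mid W]\le\frac{\mathrm{Var}(N\mid W)}{\delta k}\le\frac2\delta .
\]

When $|W|>3\ell$ we use $f\le N+\nu$. Given $Z_i=z\in[0,2\sqrt{\log n}]$, the variable $W$ is normal with mean in $[0,1]$ and variance at most 1. So $\P(|W|>3\ell\mid Z_i=z)\le(\log n)^{-2}$, and the same bound holds unconditionally. It follows that
\[
\E\big[f\,\IND{|W|>3\ell}\big]\le2k(\log n)^{-2}+1/n .
\]
Markov's inequality now gives \eqref{weak}.

For any $k\ge1$, apply \eqref{weak} with $k\vee\nu$ in place of $k$. If $\nu>k/(1-\delta)$, it bounds $\P(N\le k)$. Otherwise it bounds $\P(N>\frac{1+\delta}{1-\delta}k)$. We may assume that $1/q\le k_n\le n$. Use \eqref{nested} on the grid $k=qk_n(1+\delta)^j$, $j\ge0$, up to the first value exceeding $n$. The total probability of failure is $O(1/k_n+1/\log n)$. Hence, with probability tending to 1,
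\[
V_+(t)\le\frac{(1+\delta)^2}{1-\delta}\,\big(V_-(t)\vee qk_n\big)\qquad\text{for all }t>0 .
\]
At the BC threshold, $V_-(t)\le q|\R_{\rm BC}|$. So $|\R_{\rm BC}|\ge k_n$ implies $\fdp\le q(1+\delta)^2/(1-\delta)$, which is less than $q+\eps$ for small $\delta$. \qed

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{ACR}
Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.

\bibitem[Adler and Taylor(2007)]{AT}
Adler, R. J. and J. E. Taylor (2007). \emph{Random Fields and Geometry}. Springer.

\bibitem[Arias-Castro and Chen(2017)]{AC}
Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11. arXiv:1604.07520.

\bibitem[Barber and Cand\`es(2015)]{BC}
Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.

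\bibitem[Barber et~al.(2020)]{BCS}
Barber, R. F., E. J. Cand\`es, and R. J. Samworth (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chatterjee(2014)]{Chat}
Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

\bibitem[W.-K. Chen(2023)]{WKChen}
Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

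\bibitem[Y. Chen(2026)]{YChen}
Chen, Y. (2026). Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392.

\bibitem[Dai et~al.(2023)]{Dai}
Dai, C., B. Lin, X. Xing, and J. S. Liu (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118.

\bibitem[Ding et~al.(2015)]{DEZ}
Ding, J., R. Eldan, and A. Zhai (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43. arXiv:1311.5592.

\bibitem[Dobriban(2026)]{Dob}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Du et~al.(2023)]{Du}
Du, L., X. Guo, W. Sun, and C. Zou (2023). False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2002.11992.

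\bibitem[Hajnal and Szemer\'edi(1970)]{HS}
Hajnal, A. and E. Szemer\'edi (1970). Proof of a conjecture of P. Erd\H{o}s. In \emph{Combinatorial Theory and Its Applications II}. North-Holland.

\bibitem[Katsevich and Ramdas(2020)]{KR}
Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.

\bibitem[Lei(2026)]{Lei}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[M\"uller and Scarsini(2000)]{MS}
M\"uller, A. and M. Scarsini (2000). Some remarks on the supermodular order. \emph{J. Multivariate Anal.} 73.

\bibitem[Rabinovich et~al.(2020)]{RRJW}
Rabinovich, M., A. Ramdas, M. I. Jordan, and M. J. Wainwright (2020). Optimal rates and tradeoffs in multiple testing. \emph{Statist. Sinica} 30. arXiv:1705.05391.

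\bibitem[Roquain and Verzelen(2022)]{RV}
Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50. arXiv:1912.03109.

\bibitem[Zhang(2026)]{Zhang}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\end{thebibliography}

\end{document}
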